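\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A Short Proof of the Prediction Bounds for Functional Linear Regression with Functional Responses in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the prediction bound of \cite{lian12} for penalized least squares with functional predictors and functional responses. The normal equation yields one inequality for the conditional mean squared error. Two applications of it, joined by the triangle inequality, give the theorem. No trace inequality, operator convexity, matrix concentration or leave-one-out argument is needed. The bound holds in expectation, for every sample size and every penalty, with explicit constants and no condition on the decay of the eigenvalues. The minimax lower bound is proved by comparing the volumes of two balls. We also correct the condition under which the two bounds match.

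\noindent\textbf{keywords:} Functional response; Minimax convergence rate; Random design; Ridge regression.
\end{abstract}

\section{Introduction}

Functional linear regression is an ill-posed problem, and it is usually regularized in one of two ways. One can truncate the principal component expansion of the predictor, as in \cite{cardot07} and \cite{crambes13}. Or one can penalize the norm of the coefficient in a reproducing kernel Hilbert space (RKHS), as in \cite{yuancai10} and \cite{caiyuan12}. Later work on the second approach includes \cite{sun18}, \cite{liushi22} and \cite{gupta24}.

We are concerned with $n$ independent observations $(X_i,Y_i)$ from the model
\begin{equation}\label{eqn:model}
Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad E[\epsilon|X]=0,
\end{equation}
where $X,Y,\epsilon$ take values in $L_2=L_2[0,1]$ and $E\|X\|^2<\infty$. The main theorem of \cite{lian12} states that, if $\lambda\to0$ and $n\lambda\to\infty$, the RKHS estimator with penalty $\lambda$ has prediction risk
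\begin{equation}\label{eqn:rate}
O_p\left(\lambda+\frac{d(\lambda)}{n}\right),\qquad
d(\lambda)=\sum_j\frac{s_j^2}{(s_j+\lambda)^2}.
\end{equation}
Here $s_j$ are the eigenvalues of an operator $T$ built from the reproducing kernel and the covariance of $X$. Lian's proof, which builds on \cite{caiyuan12}, separates bias from variance. In each it expands the resolvent of the empirical operator $T_n$ around that of $T$. This leaves four terms to be estimated separately, two of them through trace identities and Hilbert--Schmidt inequalities for products of resolvents and operator square roots.

The estimator is a ridge regression with random design, so the literature on that problem offers other routes. Most rest on concentration of $T_n$, for bounded or sub-Gaussian predictors \citep{caponnetto07,hsu14,tsigler20}. The simplest one known to us is that of \cite{mourtada22}. They also separate bias from variance, and treat each by exchangeability, the Sherman--Morrison formula and operator convexity. Their theorem does not imply (\ref{eqn:rate}). It requires bounded predictors, and in place of $d(\lambda)$ it has $\sum_js_j/(s_j+\lambda)$, which can be of larger order.

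Our proof keeps bias and variance together in one seminorm $N(h)$, the root mean squared error of the estimator at a vector $h$, given the design. The normal equation bounds $N((T_n+\lambda)v)$ for every $v$. For an eigenfunction $e_j$ of $T$ we write
\begin{equation}\label{eqn:split}
(s_j+\lambda)e_j=(T_n+\lambda)e_j+(T-T_n)e_j.
\end{equation}
The bound applies to the first summand as it stands. It also applies to the second, because every vector has the form $(T_n+\lambda)v$. All that is left is the variance of the sample mean $T_ne_j$.

Identity (\ref{eqn:split}) is the usual resolvent identity with the inverses cleared, and the variance calculation is the one made by \cite{caiyuan12} and \cite{lian12}. Controlling a residual by an a priori bound is the familiar stability argument of numerical analysis \citep{lax56}. The simplification comes from the seminorm, for which a single inequality does the work of all four estimates.

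Section 2 states the upper and lower bounds. Section 3 gives examples, one of which shows that the two bounds need not match under the assumptions of \cite{lian12}. Section 4 concludes, and the Appendix contains complete proofs.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$, and $(x\otimes y)h=\langle y,h\rangle x$. The operator norm and the Hilbert--Schmidt norm are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. For any orthonormal sequence $\{e_j\}$ we have $\sum_j\|Ge_j\|^2\le\|G\|_{HS}^2$, and in particular $\|G\|_{op}\le\|G\|_{HS}$. We abbreviate $G+\lambda I$ to $G+\lambda$.

\section{Methodology and Convergence Rates}

Let $K$ be a positive definite kernel with RKHS $H_K$, and let $K$ also denote its integral operator. As in \cite{lian12}, we work in the standard setting where $K^{1/2}$ is an isometry from $L_2$ onto $H_K$. The estimator $\hat\beta$ minimizes
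\[
\frac1n\sum_{i=1}^n\Big\|Y_i-\int_0^1\beta(\cdot,s)X_i(s)\,ds\Big\|^2+\lambda\int_0^1\|\beta(t,\cdot)\|_{H_K}^2\,dt .
\]
A coefficient with finite penalty can be written as $\beta(t,\cdot)=K^{1/2}f(t,\cdot)$ with $f\in L_2([0,1]^2)$. If $B$ and $F$ are the integral operators with kernels $\beta$ and $f$, then $B=FK^{1/2}$ and $\int\|\beta(t,\cdot)\|_{H_K}^2dt=\iint f^2=\|F\|_{HS}^2$. With $Z=K^{1/2}X$, the model becomes $Y=FZ+\epsilon$, and the estimator is $\hat B=\hat FK^{1/2}$, where
\begin{equation}\label{eqn:min}
\hat F=\arg\min_G\ \frac1n\sum_{i=1}^n\|Y_i-GZ_i\|^2+\lambda\|G\|_{HS}^2 .
\end{equation}

Put $T=E(Z\otimes Z)$ and $T_n=n^{-1}\sum_iZ_i\otimes Z_i$. Let $s_1\ge s_2\ge\cdots>0$ be the nonzero eigenvalues of $T$, with orthonormal eigenfunctions $e_j$. Then $\sum_js_j=E\|Z\|^2<\infty$ and $Z=\sum_j\xi_je_j$, where $E[\xi_j\xi_k]=s_jI\{j=k\}$. The prediction risk is therefore
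\begin{equation}\label{eqn:risk}
R(\hat B):=E^*\|\hat BX^*-BX^*\|^2=\sum_js_j\|(\hat F-F)e_j\|^2,
\end{equation}
where $E^*$ averages over a copy $X^*$ of $X$ that is independent of the data.

We use the following assumptions.
\begin{itemize}
\item[(A1)] For all large $j$, $s_j=\phi(j)$, where $\phi$ is positive, convex and decreasing on $(0,\infty)$.
\item[(A2)] $E\xi_j^4\le cs_j^2$ for a constant $c$ and all $j$.
\item[(A3)] $\beta(t,\cdot)\in H_K$ for all $t$, and $\|F\|_{HS}<\infty$.
\item[(A4)] $E[\|\epsilon\|^2|X]\le\sigma^2$.
\end{itemize}
The first three are those of \cite{lian12}, where $F$ is written $BK^{-1/2}$. The last is implicit there, since the proof takes $E[\|\epsilon\|^2|X]$ to be a finite constant. We need (A2) only through the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eqn:kappa}
E[\xi_j^2\|Z\|^2]=\sum_kE[\xi_j^2\xi_k^2]\le\kappa s_j,\qquad \kappa:=c\sum_ks_k .
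\end{equation}

\begin{thm}\label{thm:upper}
Assume (A2)--(A4). For every $n\ge1$ and $\lambda>0$,
\[
E\,R(\hat B)\le\frac{\lambda}{2}\|F\|_{HS}^2+2(\sigma^2+\kappa M)\frac{d(\lambda)}{n},
\qquad M=\max\Big\{\|F\|_{op}^2,\ \frac{\sigma^2}{2n\lambda}\Big\}.
\]
In particular, if $n\lambda$ is bounded away from zero, then $R(\hat B)=O_p(\lambda+d(\lambda)/n)$, uniformly over $\|F\|_{HS}\le L$ for each fixed $L$.
\end{thm}

\begin{rmk}
This contains Theorem 1 of \cite{lian12}, which also assumes (A1), $\lambda\to0$ and $n\lambda\to\infty$. Bounded predictors are covered as well, even when (A2) fails, because $\|Z\|^2\le\kappa$ implies the inequality in (\ref{eqn:kappa}).
\end{rmk}

Assumption (A1) serves to describe the optimal rate. The equation $\phi(x)=x/n$ has a unique root, and this root tends to infinity with $n$. Call it $n\lambda_0$, so that $\phi^{-1}(\lambda_0)=n\lambda_0$, and let $J=\lfloor n\lambda_0\rfloor$. For all large $n$,
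\begin{equation}\label{eqn:J}
1\le J\le n\lambda_0\le2J,\qquad s_{J+1}\le\lambda_0\le s_J .
\end{equation}

\begin{prp}\label{prp:rate}
Assume (A1)--(A4). The following bounds hold uniformly over $\|F\|_{HS}\le1$.
\begin{itemize}
\item[(i)] Suppose that, for some constant $C$ and all large $k$,
\begin{equation}\label{eqn:tail}
\sum_{j\ge k}s_j^2\le Cks_k^2 .
\end{equation}
Then the estimator (\ref{eqn:min}) with $\lambda=\lambda_0$ satisfies $E\,R(\hat B)=O(\lambda_0)$.
\item[(ii)] Whether or not (\ref{eqn:tail}) holds, there is an estimator $\tilde B$, which depends on $T$, with $E\,R(\tilde B)=O(\lambda_0)$.
\end{itemize}
\end{prp}

The next theorem shows that $\lambda_0$ cannot be improved. It gives Theorem 2 of \cite{lian12}, with the same Gaussian noise as in the proof there.

\begin{thm}\label{thm:lower}
Assume (A1), and let $\epsilon=\chi e_1$, where $\chi$ is a centered normal variable with variance $\sigma^2>0$, independent of $X$. For $0<a<1/4$ and every $n$ satisfying (\ref{eqn:J}),
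\[
\inf_{\tilde B}\sup_{\|F\|_{HS}\le1}P\big(R(\tilde B)>a\lambda_0\big)\ge1-(4a)^{J/4}-\frac{2+8/\sigma^2}{\log(1/(4a))},
\]
where $\tilde B$ ranges over all estimators. The right side tends to $1$ as $a\to0$, uniformly in $n$.
\end{thm}

The original proof uses the Varshamov--Gilbert bound and a Fano-type theorem. We borrow from \cite{duchi13} the idea of replacing a packing by a ratio of volumes, and finish with a standard change of measure.

\section{Examples}

\subsection{Regular decay}
Condition (\ref{eqn:tail}) holds with $C=2$ whenever $js_j$ is eventually nonincreasing, since $\sum_{j\ge k}j^{-2}\le2/k$. The RKHS estimator is then rate optimal. For $\phi(x)=x^{-2r}$ with $r>1/2$ the rate is $\lambda_0=n^{-2r/(2r+1)}$, and for $\phi(x)=e^{-x}$ it is $\lambda_0\sim(\log n)/n$.

The slowly decaying sequence $s_j=1/(j\log^2j)$, $j\ge2$, is also covered. Here $d(\lambda_0)\asymp J$, whereas $\sum_js_j/(s_j+\lambda_0)\asymp J\log J$. A bound in terms of the latter sum would lose a logarithm.

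\subsection{Long plateaus}
In the discussion following his Theorem 1, \cite{lian12} deduces $R(\hat B)=O_p(\lambda_0)$ without assuming (\ref{eqn:tail}). The deduction uses the inequality $\sum_{j\ge k}s_j\le(k+1)s_k$, quoted from \cite{cardot07}. This inequality implies (\ref{eqn:tail}), so Proposition \ref{prp:rate}(i) covers every case in which it holds. It does not follow from (A1), however. For $s_j=j^{-3/2}$ its left side is at least $2ks_k$. Some additional condition is in fact needed.

\begin{prp}\label{prp:example}
There is a model satisfying (A1)--(A4), with $\|X\|$ bounded, in which the estimator (\ref{eqn:min}) with $\lambda=\lambda_0$ does not satisfy $R(\hat B)=O_p(\lambda_0)$.
\end{prp}

A convex sequence can stay near $\lambda_0$ far beyond the index $J$, and the estimator then picks up noise from all of these directions. For fixed designs it is known that ridge regression can be much worse than truncation \citep{dhillon13}. The example affects neither of the two theorems of \cite{lian12}. By Proposition \ref{prp:rate}(ii) and Theorem \ref{thm:lower}, the minimax rate for a given predictor distribution is still $\lambda_0$.

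\section{Conclusion}
The prediction bound for the RKHS estimator follows from the normal equation, the triangle inequality and the variance of a sample mean. The proof uses nothing about $L_2$ beyond its Hilbert space structure, so it applies equally to scalar responses and to kernel ridge regression. It does rely on the model being correctly specified, and it does not give exponential tail bounds.

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Let $D=\hat F-F$. Differentiating the criterion (\ref{eqn:min}) in the directions $y\otimes v$ gives $\lambda\hat Fv=n^{-1}\sum_i\langle Z_i,v\rangle(Y_i-\hat FZ_i)$. Since $Y_i-\hat FZ_i=\epsilon_i-DZ_i$, this says
\begin{equation}\label{eqn:normal}
D(T_n+\lambda)v=\frac1n\sum_i\langle Z_i,v\rangle\epsilon_i-\lambda Fv\qquad\mbox{for all }v\in L_2 .
\end{equation}
Fix the design $X_1,\ldots,X_n$ and define the seminorm
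\[
N(h)=\big(E[\,\|Dh\|^2\,|X_1,\ldots,X_n]\big)^{1/2},
\]
where $h$ may depend on the design. Given the design, the $\epsilon_i$ are independent and centered. The cross terms in the squared norm of (\ref{eqn:normal}) thus have mean zero, and (A4) gives
\begin{equation}\label{eqn:key}
N\big((T_n+\lambda)v\big)^2\le\lambda^2\|Fv\|^2+\frac{\sigma^2}{n}\langle T_nv,v\rangle .
\end{equation}
The right side is at most $M(\lambda^2\|v\|^2+2\lambda\langle T_nv,v\rangle)\le M\|(T_n+\lambda)v\|^2$. As $T_n$ is nonnegative, $T_n+\lambda$ is onto, so
\begin{equation}\label{eqn:crude}
N(h)^2\le M\|h\|^2\qquad\mbox{for all }h\in L_2 .
\end{equation}
Apply $N$ to $(s_j+\lambda)e_j=(T_n+\lambda)e_j+(T-T_n)e_j$. Using (\ref{eqn:key}) for the first summand and (\ref{eqn:crude}) for the second, we get
\[
(s_j+\lambda)^2N(e_j)^2\le2\lambda^2\|Fe_j\|^2+\frac{2\sigma^2}{n}\langle T_ne_j,e_j\rangle+2M\|(T-T_n)e_j\|^2 .
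\]
Now $T_ne_j$ is the average of $n$ independent copies of $\xi_jZ$. Its mean is $Te_j=s_je_j$, and $E\|(T-T_n)e_j\|^2\le\kappa s_j/n$ by (\ref{eqn:kappa}). Averaging over the design therefore gives
\[
(s_j+\lambda)^2E\|De_j\|^2\le2\lambda^2\|Fe_j\|^2+2(\sigma^2+\kappa M)\frac{s_j}{n}.
\]
Multiply by $s_j/(s_j+\lambda)^2$ and sum over $j$. By (\ref{eqn:risk}) and $4\lambda s_j\le(s_j+\lambda)^2$, this yields the stated bound. The $O_p$ statement follows from Markov's inequality. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prp:rate}.}
(i) By (\ref{eqn:J}) and (\ref{eqn:tail}),
\[
d(\lambda_0)\le J+\lambda_0^{-2}\sum_{j>J}s_j^2\le J+C(J+1)=O(n\lambda_0).
\]
Now apply Theorem \ref{thm:upper}.

(ii) Let $\tilde B=\tilde FK^{1/2}$, where $\tilde Fe_j=(ns_j)^{-1}\sum_i\langle Z_i,e_j\rangle Y_i$ for $j\le J$, and $\tilde F$ vanishes on the orthogonal complement of $e_1,\ldots,e_J$. We have $E[\xi_jY]=s_jFe_j$, and $E[\xi_j^2\|Y\|^2]\le(\kappa+\sigma^2)s_j$ by (\ref{eqn:kappa}) and (A4). Hence (\ref{eqn:risk}) and (\ref{eqn:J}) give
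\[
E\,R(\tilde B)\le(\kappa+\sigma^2)\frac Jn+\sum_{j>J}s_j\|Fe_j\|^2\le(\kappa+\sigma^2+1)\lambda_0
\]
for all large $n$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
For $\theta$ in the Euclidean ball $\Theta=\{\theta\in\mathbb R^J:|\theta|^2\le\lambda_0\}$, put
\[
F_\theta=e_1\otimes\sum_{j\le J}\theta_js_j^{-1/2}e_j .
\]
Then $\|F_\theta\|_{HS}^2\le\lambda_0/s_J\le1$ and $E\|(F_\theta-F_{\theta'})Z\|^2=|\theta-\theta'|^2$. Let $P_\theta$ be the law of the sample when $F=F_\theta$. Given an estimator $\tilde B$, let $A_\theta$ be the set of samples for which $E^*\|\tilde BX^*-F_\theta K^{1/2}X^*\|^2\le a\lambda_0$.

Fix a sample. By the triangle inequality, the set of $\theta$ for which it belongs to $A_\theta$ has diameter at most $2\sqrt{a\lambda_0}$. This set lies in a ball of that radius, so it occupies at most a fraction $(4a)^{J/2}$ of the volume of $\Theta$. Integrating over the sample with respect to $P_0$ and using Fubini's theorem, we find a $\theta\in\Theta$ with
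\[
P_0(A_\theta)\le(4a)^{J/2}.
\]

For this $\theta$, let $u_i=\langle F_\theta Z_i,e_1\rangle$ and $\delta=n|\theta|^2/\sigma^2\le2J/\sigma^2$. Under $P_\theta$, the log likelihood ratio is
\[
\ell=\log\frac{dP_\theta}{dP_0}=\frac1{\sigma^2}\sum_iu_i\chi_i+\frac1{2\sigma^2}\sum_iu_i^2 .
\]
The first term has second moment $\delta$, and the second has mean $\delta/2$. Thus $E_\theta|\ell|\le\sqrt\delta+\delta/2\le1/2+\delta$. Splitting $A_\theta$ according to whether $\ell\le t$, we get for every $t>0$
\[
P_\theta(A_\theta)\le e^tP_0(A_\theta)+P_\theta(\ell>t)\le e^t(4a)^{J/2}+\frac{J(1/2+2/\sigma^2)}{t}.
\]
Take $t=(J/4)\log(1/(4a))$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prp:example}.}
Let $m_k=2^{4^k}$ and
\[
\phi(x)=\sum_{k\ge1}m_k^{-4}\Big(1-\frac{x}{2m_k}\Big)_+,\qquad s_j=\phi(j).
\]
This function is positive, convex and strictly decreasing, and $\sum_j\sqrt{s_j}\le\sum_k2/m_k<\infty$. With $e_j(t)=\sqrt2\sin(j\pi t)$ and independent uniform signs $r_j$, take
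\[
K=\sum_js_j^{1/2}e_j\otimes e_j,\qquad X=\sum_js_j^{1/4}r_je_j,\qquad\beta=0,\qquad\epsilon=\chi e_1,
\]
where $\chi$ is standard normal and independent of $X$. Then $\|X\|$ is constant, $\xi_j=\sqrt{s_j}\,r_j$, and (A1)--(A4) hold with $c=\sigma=1$.

Let $m=m_k$ and $n=m^{9/2}$, with $k\to\infty$. At $x=2\sqrt m$ the first $k-1$ terms of $\phi$ vanish, so $\phi(x)\le2m^{-4}=x/n$. Hence $\lambda_0\le2m^{-4}$. For $j\le m$ we have $s_j\ge m^{-4}/2\ge\lambda_0/4$, and so
\begin{equation}\label{eqn:big}
\rho:=\frac{d(\lambda_0)}{n}\ge\frac{m}{25n}\ge\frac{\sqrt m}{50}\,\lambda_0 .
\end{equation}

It remains to show that the risk is not of smaller order than $\rho$. Put $w_j=s_j/(s_j+\lambda_0)^2$. By (\ref{eqn:split}), (\ref{eqn:risk}) and (\ref{eqn:normal}), $R(\hat B)^{1/2}\ge V^{1/2}-W^{1/2}$, where
\[
V=\sum_jw_j\Big\|\frac1n\sum_i\langle Z_i,e_j\rangle\epsilon_i\Big\|^2,\qquad
W=\sum_jw_j\|D(T-T_n)e_j\|^2 .
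\]
By (\ref{eqn:crude}) and (\ref{eqn:kappa}), $EW\le\kappa\rho/(2n\lambda_0)=o(\rho)$. Also $V=n^{-1}\sum_jw_js_jg_j^2$, where each $g_j=n^{-1/2}\sum_ir_{ij}\chi_i$ is standard normal. Thus $EV=\rho$, and $EV^2\le3\rho^2$ because $E[g_j^2g_l^2]\le3$. The Paley--Zygmund inequality $P(V>EV/2)\ge(EV)^2/(4EV^2)$ gives $P(V>\rho/2)\ge1/12$. It follows that
\[
\liminf_{k\to\infty}P\big(R(\hat B)>\rho/4\big)\ge1/12,
\]
while $\rho/\lambda_0\to\infty$ by (\ref{eqn:big}). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Cai and Yuan(2012)]{caiyuan12}
Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{Journal of the American Statistical Association}, 107, 1201--1216.

\bibitem[Caponnetto and De Vito(2007)]{caponnetto07}
Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 331--368.

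\bibitem[Cardot et~al.(2007)]{cardot07}
Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. \emph{Probability Theory and Related Fields}, 138, 325--361. The inequality discussed in Section 3.2 is in Lemma 6.1 of arXiv:math/0508073.

\bibitem[Crambes and Mas(2013)]{crambes13}
Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. \emph{Bernoulli}, 19, 2627--2651.

\bibitem[Dhillon et~al.(2013)]{dhillon13}
Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. \emph{Journal of Machine Learning Research}, 14, 1505--1511.

\bibitem[Duchi and Wainwright(2013)]{duchi13}
Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

\bibitem[Gupta et~al.(2024)]{gupta24}
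Gupta, N., Sivananthan, S. and Sriperumbudur, B. K. (2024). Optimal rates for functional linear regression with general regularization. arXiv:2406.10005.

\bibitem[Hsu et~al.(2014)]{hsu14}
Hsu, D., Kakade, S. M. and Zhang, T. (2014). Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics}, 14, 569--600.

\bibitem[Lax and Richtmyer(1956)]{lax56}
Lax, P. D. and Richtmyer, R. D. (1956). Survey of the stability of linear finite difference equations. \emph{Communications on Pure and Applied Mathematics}, 9, 267--293.

\bibitem[Lian(2012)]{lian12}
Lian, H. (2012). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. arXiv:1211.4080.

\bibitem[Liu and Shi(2022)]{liushi22}
Liu, J. and Shi, L. (2022). Statistical optimality of divide and conquer kernel-based functional linear regression. arXiv:2211.10968.

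\bibitem[Mourtada and Rosasco(2022)]{mourtada22}
Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360, 1055--1063.

\bibitem[Sun et~al.(2018)]{sun18}
Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. \emph{Journal of the American Statistical Association}, 113, 1601--1611.

\bibitem[Tsigler and Bartlett(2020)]{tsigler20}
Tsigler, A. and Bartlett, P. L. (2020). Benign overfitting in ridge regression. arXiv:2009.14286.

\bibitem[Yuan and Cai(2010)]{yuancai10}
Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. \emph{The Annals of Statistics}, 38, 3412--3444.

\end{thebibliography}

\end{document}
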